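\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Pw}{\mathcal{P}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cost}{\mathsf{c}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\KL}{\mathcal{D}_{\mathrm{KL}}}
\newcommand{\Ds}{\mathcal{D}_{\sigma}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\nB}[1]{\left\|#1\right\|_{\B}}

\title{Sharp Limits for Wasserstein Generalization Bounds\\ via Convex Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

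\begin{document}
\maketitle

\begin{abstract}
\citet{LN22} bounded the generalization error for infinitely smooth losses on $\R^d$ by a
multiple of $\sqrt{d\,\E[\W_2^2]/n}$, using the strong convexity of a Gaussian-smoothed
relative entropy. They conjectured that a better analysis of the smoothing would improve
the factor $d$, and asked whether the Wasserstein distance is itself strongly convex. We
determine how far both routes lead. The factor $d$ can be replaced by $d/\log^2 d$. Our main
result is that this is optimal up to a constant among all $f$-divergences computed after an
arbitrary smoothing kernel, all weighted sums of these, and all optimal transport costs with
an arbitrary cost function. For the squared Wasserstein distance to a distribution on a
convex body, we show that the best possible modulus of strong convexity with respect to
$\W_1$ is exactly $2/d$, and that on the unit ball infinite smoothness gains at most a
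constant factor. The main lower bound comes from a random polynomial of logarithmic degree
whose extreme level sets these dependence measures cannot detect.
\end{abstract}

\section{Introduction}
Consider an algorithm that receives an i.i.d.\ sample $S_n=(Z_1,\dots,Z_n)$ and returns a
possibly random hypothesis $W_n\in\R^d$. For a loss $\ell$ and a fresh data point $Z'$, its
generalization error is
\[
 \gen(W_n,S_n)=\frac1n\sum_{i=1}^n\ell(W_n,Z_i)-\E\left[\ell(W_n,Z')\mid W_n\right].
\]
Let $Q_0$ be the law of $W_n$. \citet{LN22} showed that any strongly convex function $h$ of
the conditional law $P_{W_n|S_n}$ that is minimized at $Q_0$ controls this error. One of
their main applications concerns losses whose directional derivatives of every order are
bounded by one. For these they proved
\begin{equation}\label{eq:LN}
 \bigl|\E[\gen(W_n,S_n)]\bigr|\le C\sqrt{\frac{d\;\E\bigl[\W_2^2(P_{W_n|S_n},Q_0)\bigr]}{n}}.
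\end{equation}
Their $h$ is a multiple of the relative entropy between Gaussian-smoothed distributions. It
is dominated by $\W_2^2(\cdot,Q_0)$, and the factor $d$ comes from its modulus of strong
convexity. They proposed two ways forward: to analyze the smoothing more carefully, which
they conjectured would improve the dependence on $d$, and to prove strong convexity of the
Wasserstein distance directly. The question of removing $d$ is raised again by \citet{LN23}.

We find the exact order of what can be achieved in either way.
\begin{itemize}
\item Gaussian smoothing at a larger scale replaces $d$ by $d/\log^2d$ in~\eqref{eq:LN}.
\item No other smoothing does better, whatever the Markov kernel and whatever $f$-divergence
is applied after it, and combining several of them does not help. The same lower bound holds
for every optimal transport cost. This is our main result (Theorem~\ref{thm:main}).
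\item For bounds stated through the mutual information of a perturbed output, the
obstruction is independent of the method of proof (Corollary~\ref{cor:MI}).
\item On every convex body, the squared Wasserstein distance to the uniform distribution is
$2/d$-strongly convex with respect to $\W_1$, and no distribution on the body has a larger
modulus. On the unit ball the modulus stays of order $1/d$ for infinitely smooth losses. The
direct route is thus worse than smoothing by a factor of order $\log^2 d$
(Theorem~\ref{thm:W2}).
\end{itemize}
The lower bounds concern these families of dependence measures. They do not exclude an
improvement of~\eqref{eq:LN} by unrelated means.

We know of no earlier lower bound of this kind, but several of our ingredients have
precedents. For Gaussian series of tensors of a fixed order $r$, \citet{BGJLR24} improved the
trivial factor $\sqrt d$ to $d^{1/2-1/(2r)}$ up to a logarithm. \citet{Ade25} removed the
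logarithm by Gaussian smoothing and a second-moment computation. Our upper bound is the
analogue for all orders at once, and it inverts the smoothing with imaginary noise as in
\citet{Ste89}. Our lower bound uses the second-moment calculation for spiked tensors
\citep{MRZ15,PWB20}. That short messages reveal little about polynomials of high degree is
also the principle behind the communication lower bounds of \citet{GKKRW07} and \citet{VY11}.

On the transport side, \citet{CDM24} bounded the convexity gap of the squared Wasserstein
distance from below by a multiple of $\W_2^6$, under regularity assumptions. Regularizing by
a transport cost is dual to following a perturbed leader, in the sense of \citet{ALT16}.
The stability estimates for that algorithm with nonconvex Lipschitz losses
(\citealp{SN20}; \citealp[Theorem~14.2]{Haz}) are therefore essentially statements of strong
convexity with respect to $\W_1$, for other reference measures. What Theorem~\ref{thm:W2}
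adds is the exact constant and the two impossibility statements.

The idea of the main proof is as follows. Draw $t$ points from a distribution and double $t$
repeatedly. Over $\Theta(d)$ doublings, a convex function of the empirical measure must at
some step decrease by only an $O(1/d)$ fraction of its range. At that step it is nearly
affine between two independent samples. Two such samples are too similar for a smooth
function to separate them, so we draw one where a random polynomial is very positive and the
other where it is very negative. The work lies in showing that the dependence measure does
not notice this change. For transport costs we use the same polynomial in a dual argument.

\section{Preliminaries}
We write $\Pw(\Y)$ for the distributions on $\Y$, $\ip{Q}{f}=\int f\,\dd Q$, and $|\cdot|$
for the Euclidean norm. The letters $C,c$ denote positive universal constants that may
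change between appearances. Let $\B$ be the set of $f\in C^\infty(\R^d)$ such that
$|\partial_{v_1}\cdots\partial_{v_j}f|\le1$ for all $j\ge0$ and all unit vectors
$v_1,\dots,v_j$. It defines the seminorm
\[
 \nB{Q-Q'}=\sup_{f\in\B}\ip{Q-Q'}{f}\le\W_1(Q,Q').
\]
A function $h$ is \emph{$\alpha$-strongly convex} with respect to a seminorm if, for all
$Q,Q'$ and $t\in[0,1]$,
\begin{equation}\label{eq:sc}
 t\,h(Q)+(1-t)h(Q')-h\bigl(tQ+(1-t)Q'\bigr)\ge\frac\alpha2\,t(1-t)\|Q-Q'\|^2.
\end{equation}
The largest such $\alpha$ is its \emph{modulus}. For continuous $h$ it suffices to check
$t=1/2$.

Theorem~1 of \citet{LN22} states that if $h\ge0$ vanishes at $Q_0$ and is $\alpha$-strongly
convex for some norm, and the centered losses have dual norm at most $b$, then
\[
 \bigl|\E[\gen(W_n,S_n)]\bigr|\le\sqrt{\frac{4b^2\,\E[h(P_{W_n|S_n})]}{\alpha n}}.
\]
If the dual norm is at most $b$ on all of $\B$, then $h$ is $\alpha/b^2$-strongly convex with
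respect to $\nB{\cdot}$. No choice of norm can therefore do better on the class $\B$ than
$\nB{\cdot}$. Improving~\eqref{eq:LN} by this method requires an $h\le\W_2^2(\cdot,Q_0)$
whose modulus with respect to $\nB{\cdot}$ is larger than $1/d$.

We consider two families of candidates. For a finite set $\Y\subset\R^d$, we call
$h:\Pw(\Y)\to\R$ an \emph{integral divergence} if
\[
 h(Q)=\int_\Omega\varphi_\omega\bigl(\ip{Q}{g_\omega}\bigr)\,\dd m(\omega).
\]
Here $m$ is a $\sigma$-finite measure, $g_\omega:\Y\to\R$ is arbitrary, $\varphi_\omega$ is
convex and continuous on $[\min g_\omega,\max g_\omega]$, and the integrand is integrable for
every $Q$. For any Markov kernel $K$ and reference distribution $\pi$, a finite-valued
$f$-divergence $Q\mapsto\mathcal D_\varphi(KQ\|\pi)$ is of this form: let $g_\omega(y)$ be
the density of $K\delta_y$ at $\omega$. So are the Bregman divergences in Appendix~B of
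\citet{LN22}, with or without smoothing. The family is closed under nonnegative linear
combinations.

We call $h$ a \emph{transport cost} if
\[
 h(Q)=\inf\bigl\{\E[\cost(X,W)]:X\sim\rho,\ W\sim Q\bigr\},
\]
where the infimum is over couplings, $\rho$ is a distribution on any measurable space, and
$\cost(\cdot,y)$ is $\rho$-integrable for each $y$.

Let $G_\sigma$ denote convolution with $\mathcal N(0,\sigma^2I)$, and let
$\Ds(Q\|Q')=\KL(G_\sigma Q\|G_\sigma Q')$. Joint convexity of the relative entropy gives
$2\sigma^2\Ds\le\W_2^2$ \citep[Appendix~A.4]{LN22}. Finally, for a finite measure $\Pi$ on
$\Y$ with total mass $|\Pi|$, set
\[
 I_h(\Pi)=\sum_{y\in\Y}\Pi(y)h(\delta_y)-|\Pi|\,h\bigl(\Pi/|\Pi|\bigr),\qquad I_h(0)=0.
\]
For convex $h$ this is a nonnegative concave function of $\Pi$. If $h(U)=0$, then $I_h(U)$
equals $\E[h(P_{W_n|S_n})]$ for any deterministic algorithm whose output has law $U$.

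\section{Main result and proof}
In the following theorem, strong convexity is with respect to $\nB{\cdot}$.

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=(\alph*)]
\item Let $d\ge2$ and $\sigma=\log d/(4\sqrt d)$. For every $Q_0$, the function
$h=2\sigma^2\Ds(\cdot\|Q_0)$ satisfies $0\le h\le\W_2^2(\cdot,Q_0)$ and is
$\frac{\log^2d}{32d}$-strongly convex.
\item For all sufficiently large $d$, there is a distribution $U$ with finite support $\Y$
in a ball of radius $R\le C\log d$ with the following property. If an integral divergence or
a transport cost $h$ is $\alpha$-strongly convex on $\Pw(\Y)$, then
\begin{equation}\label{eq:main}
 \alpha\le\frac{C\,I_h(U)}{d}.
\end{equation}
In particular, if $0\le h\le\W_2^2(\cdot,Q_0)$ for $Q_0=U$, or for any other $Q_0$ on that
ball, then $\alpha\le C\log^2d/d$.
\end{enumerate}
\end{theorem}

The last assertion follows from~\eqref{eq:main} because its hypothesis gives
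$I_h(U)\le4R^2$.

We begin with part (a). The function $g$ whose smoothing is $f\in\B$ may be as large as
$e^{\sigma\sqrt d}$. Its fluctuations under the smoothing noise are, however, smaller by a
factor $\sigma$. This leaves room to increase $\sigma$ from $1/\sqrt d$ by a logarithmic
factor.

\begin{lemma}\label{lem:pinsker}
For $d\ge2$ and $\sigma=\log d/(4\sqrt d)$, we have $\nB{Q-Q'}^2\le8\,\Ds(Q\|Q')$ for all
$Q,Q'$.
\end{lemma}
\begin{proof}
By Taylor expansion, $f\in\B$ extends to an entire function with $|f(w+iv)|\le e^{|v|}$, and
its derivatives in real unit directions obey the same bound. Let $\xi,\xi'$ be independent
standard Gaussian vectors and put $g(w)=\E[f(w+i\sigma\xi)]$. This function is real and
bounded. Its Lipschitz constant is at most
$\E[e^{\sigma|\xi|}]\le e^{\sigma\sqrt d+\sigma^2/2}$, by Gaussian concentration.

The law of $\xi'+i\xi$ is invariant under multiplication by unit complex numbers, so the
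mean value property gives $\E[g(w+\sigma\xi')]=f(w)$. By the Gaussian Poincar\'e inequality,
\[
 \E\bigl[g(w+\sigma\xi')^2\bigr]\le f(w)^2+\sigma^2e^{2\sigma\sqrt d+\sigma^2}
 \le1+\frac{\log^2d}{16\sqrt d}\,e^{\sigma^2}\le2 .
\]
If $p,p'$ are the densities of $G_\sigma Q$ and $G_\sigma Q'$, the Cauchy--Schwarz inequality
yields
\[
 \ip{Q-Q'}{f}^2=\Bigl(\int g\,(p-p')\Bigr)^2
 \le2\int g^2(p+p')\cdot\int\bigl(\sqrt p-\sqrt{p'}\bigr)^2\le8\,\Ds(Q\|Q').\qedhere
\]
\end{proof}

With $Q_t=tQ+(1-t)Q'$, the left-hand side of~\eqref{eq:sc} for $h=2\sigma^2\Ds(\cdot\|Q_0)$
is
\[
 2\sigma^2\bigl(t\,\Ds(Q\|Q_t)+(1-t)\Ds(Q'\|Q_t)\bigr)
 \ge\frac{\sigma^2}{4}\,t(1-t)\nB{Q-Q'}^2.
\]
This proves part (a), since $\sigma^2/2=\log^2d/(32d)$.

For part (b) we assume from now on that $d$ is large. The next lemma provides two random
reweightings $L_+U$ and $L_-U$ of a fixed distribution. A function in $\B$ separates them,
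while any test chosen in advance finds both very close to $U$. The proof is in
Appendix~\ref{app:hidden}.

\begin{lemma}\label{lem:hidden}
There are a universal constant $c_0\in(0,1]$, a distribution $U$ with finite support $\Y$ on
a sphere of radius $R\le C\log d$, a random $f\in\B$, and random functions
$L_+,L_-:\Y\to(0,\infty)$ such that for every $y\in\Y$:
\begin{enumerate}[label=(\roman*)]
\item $\E[L_\pm(y)]=1$;
\item $\E\bigl[L_\pm(y)\mathbf 1\{\pm f(y)<c_0\}\bigr]\le1/d$;
\item for every deterministic $a:\Y\to[0,1]$ and every $V\in\{1,L_+(y),L_-(y)\}$,
\[
 \E\Bigl[V\,\bigl|\ip{L_\pm U}{a}-\ip{U}{a}\bigr|\Bigr]\le d^{-10}\ip{U}{a}+e^{-d/60}.
\]
\end{enumerate}
\end{lemma}

We treat transport costs first. Their strong convexity limits how quickly a perturbed
maximizer can respond to a change in its objective.

\begin{lemma}\label{lem:response}
Let a transport cost $h$ be $\alpha$-strongly convex on $\Pw(\Y)$, for a compact set $\Y$ and
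some seminorm. Let $G$ and $f$ be continuous functions on $\Y$, with
$\ip{Q-Q'}{f}\le\|Q-Q'\|$ for all $Q,Q'\in\Pw(\Y)$. For $s\ge0$, let $Y_s(x)$ be a measurable
maximizer of $G(y)+sf(y)-\cost(x,y)$ over $y\in\Y$. Then $f(Y_s(x))\ge f(Y_0(x))$, and for
$X\sim\rho$,
\[
 \alpha\,\E\bigl[f(Y_s(X))-f(Y_0(X))\bigr]\le s .
\]
\end{lemma}
\begin{proof}
The first claim follows by adding the optimality inequalities of $Y_s(x)$ and $Y_0(x)$. For
every $Q$,
\[
 \ip{Q}{G+sf}-h(Q)\le\E\Bigl[\max_y\{G(y)+sf(y)-\cost(X,y)\}\Bigr],
\]
and the law $Q^s$ of $Y_s(X)$ attains equality. By strong convexity, any other $Q$ falls short
by at least $\frac\alpha2\|Q-Q^s\|^2$. We apply this at $s$ with $Q=Q^0$ and at $0$ with
$Q=Q^s$, and add. The result is $\alpha\|Q^s-Q^0\|^2\le s\ip{Q^s-Q^0}{f}$, which implies the
second claim.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:main} for transport costs]
Fix any $\eta>0$ with $\eta I_h(U)\le d/400$. It suffices to show that $\alpha\eta\le C$.

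We first turn Lemma~\ref{lem:response} into a variance bound by the Gumbel-max trick. Given
positive weights $\nu$ on $\Y$, take $G(y)=(\log\nu(y)+\gamma_y)/\eta$ with independent
standard Gumbel variables $\gamma_y$. Then $Y_s(x)$ has law proportional to
$\nu e^{\eta(sf-\cost(x,\cdot))}$. We average the conclusion of the lemma over $\gamma$,
divide by $s$, and let $s\downarrow0$. For every $f\in\B$ this gives
\begin{equation}\label{eq:var}
 \alpha\eta\;\E_X\bigl[\Var_{\nu^X}(f)\bigr]\le1,\qquad
 \text{where }\nu^x\in\Pw(\Y)\text{ is proportional to }\nu e^{-\eta\cost(x,\cdot)}.
\end{equation}

Next we find weights for which these tilted distributions stay close to $U$. The function
\[
 \psi\mapsto\ip{U}{\psi}-\frac1\eta\,\E\log\ip{U}{e^{\eta(\psi-\cost(X,\cdot))}}
\]
on $\R^\Y$ is differentiable and invariant under adding constants, and it tends to $-\infty$
as $\max\psi-\min\psi\to\infty$. Let $\psi$ be a maximizer, and let $\pi_x\in\Pw(\Y)$ be
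proportional to $Ue^{\eta(\psi-\cost(x,\cdot))}$. The first-order condition says that
$\E[\pi_X]=U$, so $\pi$ defines a coupling of $\rho$ and $U$. Bounding the relative entropy by
its symmetrization, we obtain
\[
 \E\bigl[\KL(\pi_X\|U)\bigr]\le\eta\,\E\ip{\pi_X-U}{\psi-\cost(X,\cdot)}
 \le\eta\Bigl(\sum_yU(y)h(\delta_y)-h(U)\Bigr)\le\frac d{400}.
\]

Hence $\KL(\pi_x\|U)\le d/200$ on a set of $x$ of $\rho$-measure at least $1/2$. Fix such an
$x$, and let $p=\pi_x/U$ and $M=e^{d/80}$. Since $p\log p\ge-1$, we have
$\pi_x(p>M)\le(d/200+1)/\log M\le1/2$. Lemma~\ref{lem:hidden} and Markov's inequality now give
three facts, where $o(1)$ refers to $d\to\infty$ and is uniform in $x$ and $h$.
\begin{itemize}
\item By (iii) with $a=p\mathbf 1\{p\le M\}/M$ and $V=1$, both measures $L_\pm\pi_x$ have mass
at least $0.4$ with probability $1-o(1)$.
\item By (ii), $L_\pm\pi_x$ gives mass at most $0.1$ to $\{\pm f<c_0\}$ with probability
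$1-o(1)$.
\item By (i), $(L_++L_-)\pi_x$ has mass at most $6$ with probability at least $2/3$.
\end{itemize}
Choose $\nu=(L_++L_-)Ue^{\eta\psi}$, so that $\nu^x$ is proportional to $(L_++L_-)\pi_x$. With
probability at least $1/2$, it gives mass at least $1/20$ to each of $\{f\ge c_0\}$ and
$\{f\le-c_0\}$, and then $\Var_{\nu^x}(f)\ge c_0^2/20$. Averaging~\eqref{eq:var} over
$(f,L_+,L_-)$ gives $\alpha\eta\le80/c_0^2$.
\end{proof}

We turn to integral divergences. A \emph{Poisson sample} of intensity $\nu$ is a random
measure on $\Y$ whose masses are independent Poisson variables with means $\nu(y)$. When $\nu$
is random, this is understood conditionally on $\nu$. Define
\[
 J(t)=\frac1t\,\E[I_h(\Pi)],\qquad\text{where $\Pi$ is a Poisson sample of intensity $tU$}.
\]
By Jensen's inequality, $0\le J(t)\le I_h(U)$. The next lemma, proved in
Appendix~\ref{app:invariance}, says that the reweighting hardly changes this quantity, even
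for exponentially large samples.

\begin{lemma}\label{lem:invariance}
Let $h$ be an integral divergence, $L\in\{L_+,L_-,(L_++L_-)/2\}$, and $0<t\le e^{d/100}$. A
Poisson sample $\Pi$ of intensity $tLU$ satisfies
\[
 \Bigl|\frac1t\,\E[I_h(\Pi)]-J(t)\Bigr|\le\frac{8I_h(U)}{d}.
\]
\end{lemma}

\begin{proof}[Proof of~\eqref{eq:main} for integral divergences]
The differences $J(2^{j+1})-J(2^j)$ over integers $j\in[d/200,d/100]$ sum to at most $I_h(U)$.
So some $t=2^j$ in this range satisfies $J(2t)-J(t)\le300I_h(U)/d$.

Let $\Pi_+$ and $\Pi_-$ be conditionally independent Poisson samples of intensities $tL_+U$
and $tL_-U$. Their sum is a Poisson sample of intensity $2t\cdot\frac12(L_++L_-)U$. Put
\[
 \Gamma=I_h(\Pi_++\Pi_-)-I_h(\Pi_+)-I_h(\Pi_-)\ge0.
\]
Three applications of Lemma~\ref{lem:invariance} give
\begin{equation}\label{eq:gap}
 \E[\Gamma]\le2t\bigl(J(2t)-J(t)\bigr)+\frac{32\,tI_h(U)}{d}\le\frac{632\,tI_h(U)}d .
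\end{equation}

On the other hand, with $Q_\pm=\Pi_\pm/|\Pi_\pm|$, inequality~\eqref{eq:sc} reads
\[
 \Gamma\ge\frac\alpha2\cdot\frac{|\Pi_+|\,|\Pi_-|}{|\Pi_+|+|\Pi_-|}\,\nB{Q_+-Q_-}^2 .
\]
By Lemma~\ref{lem:hidden}(iii) with $a=1$, and since $t\to\infty$, both samples have at least
$t/2$ points with probability $1-o(1)$. By (ii), with probability $1-o(1)$ at most $t/\sqrt d$
points of $\Pi_\pm$ lie in $\{\pm f<c_0\}$. On these events $\ip{Q_+-Q_-}{f}\ge c_0$, and so
$\Gamma\ge\alpha tc_0^2/8$. Thus $\E[\Gamma]\ge\alpha tc_0^2/16$, and comparison
with~\eqref{eq:gap} completes the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Applications}
We now express the two halves of Theorem~\ref{thm:main} in terms of the generalization error,
and then look more closely at the Wasserstein distance itself.

\subsection{A sharper Wasserstein bound}
\begin{corollary}\label{cor:upper}
If $d\ge2$ and $\ell(\cdot,z)\in\B$ for all $z$, then every algorithm satisfies
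\[
 \bigl|\E[\gen(W_n,S_n)]\bigr|\le\frac{8}{\log d}
 \sqrt{\frac{d\;\E\bigl[\W_2^2(P_{W_n|S_n},Q_0)\bigr]}{n}} .
\]
\end{corollary}
\begin{proof}
We use the single-sample decomposition of \citet{BZV20}. Let $\widetilde W=W_n+\sigma\xi$,
with $\sigma$ as in Lemma~\ref{lem:pinsker} and $\xi$ an independent standard Gaussian. That
lemma gives
\[
 \bigl|\E[\gen(W_n,S_n)]\bigr|\le\frac1n\sum_{i=1}^n\E\nB{P_{W_n|Z_i}-Q_0}
 \le\sqrt{\frac8n\sum_{i=1}^nI(\widetilde W;Z_i)} .
\]
As the $Z_i$ are independent, the last sum is at most $I(\widetilde W;S_n)$, which is at most
$\E[\W_2^2(P_{W_n|S_n},Q_0)]/(2\sigma^2)$.
\end{proof}

\subsection{Mutual information of a perturbed output}
The last proof has two steps. It bounds the error by $\sqrt{A\,I(\widetilde W;S_n)/n}$ for a
perturbed output $\widetilde W$, and then bounds the information by $A'\,\E[\W_2^2]$. The next
result shows that $AA'\ge c\,d/\log^2d$ for every perturbation and every sample size, however
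the first step is proved.

\begin{corollary}\label{cor:MI}
Let $d$ be sufficiently large, and let $K$ be a Markov kernel from $\R^d$ to any space with
$\KL(K\delta_w\|K\delta_{w'})\le A'|w-w'|^2$ for some $A'>0$ and all $w,w'$. For every $n$
there are a data distribution, nonnegative losses in $\B$, and an algorithm such that
$\widetilde W\sim K\delta_{W_n}$ satisfies
\[
 \E[\gen(W_n,S_n)]>\frac{c}{\log d}\sqrt{\frac{d\;I(\widetilde W;S_n)}{A'n}} .
\]
\end{corollary}
\begin{proof}
The function $h(Q)=\KL(KQ\|KU)$ is a continuous integral divergence on $\Pw(\Y)$ with
$I_h(U)\le4A'R^2$. By Theorem~\ref{thm:main}(b), it is not $\alpha$-strongly convex for
$\alpha=CA'\log^2d/d$ with $C$ large enough. So there are $Q_\pm\in\Pw(\Y)$ and $f\in\B$ such
that, with $\bar Q=(Q_++Q_-)/2$ and $\Delta=\ip{Q_+-Q_-}{f}>0$,
\[
 D:=\tfrac12\KL(KQ_+\|K\bar Q)+\tfrac12\KL(KQ_-\|K\bar Q)<\alpha\Delta^2/8 .
\]
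Let the $Z_i$ be uniform signs with average $\bar Z$, and let $\ell(w,z)=(1+zf(w))/2$. The
algorithm draws $W_n$ from $\bar Q+\bar Z(Q_+-Q_-)/2$. Its expected generalization error is
$\E[\bar Z^2]\Delta/4=\Delta/(4n)$.

Write the densities of $KQ_\pm$ with respect to $K\bar Q$ as $1\pm r$. The inequality
$(1+r)\log(1+r)+(1-r)\log(1-r)\ge r^2$ gives $\ip{K\bar Q}{r^2}\le2D$. Bounding the relative
entropy by the $\chi^2$-divergence, we get $I(\widetilde W;S_n)\le2D/n$. Therefore
$I(\widetilde W;S_n)/n<4\alpha\,(\Delta/4n)^2$, as claimed.
\end{proof}

\subsection{The squared Wasserstein distance}
For the quadratic cost we can identify the best modulus exactly. We can also show that the
logarithmic gain allowed by Theorem~\ref{thm:main} is not realized on the unit ball.

\begin{theorem}\label{thm:W2}
Let $\Ww\subset\R^d$ be compact and convex with nonempty interior. Let $\rho\in\Pw(\Ww)$, and
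consider $\W_2^2(\cdot,\rho)$ on $\Pw(\Ww)$.
\begin{enumerate}[label=(\alph*)]
\item If $\rho$ is uniform on $\Ww$, this function is $2/d$-strongly convex with respect to
$\W_1$, and hence with respect to $\nB{\cdot}$.
\item For every $\rho$, its modulus with respect to $\W_1$ is at most $2/d$.
\item If $\Ww$ is the unit ball and $d\ge36$, then for every $\rho$ its modulus with respect
to $\nB{\cdot}$ is at most $432/d$. This holds even for the smaller seminorm
$|\ip{Q-Q'}{f}|$ defined by the single function $f(w)=\cos|w|$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:W2}. Parts (b) and (c) both come from
Lemma~\ref{lem:response}, applied to a checkerboard coloring of a fine lattice and to a random
polytope, respectively.

\section{Conclusion}
Among smoothed divergences and transport costs, the right factor in~\eqref{eq:LN} is
$d/\log^2d$, and Gaussian smoothing of the relative entropy attains it. Two questions remain.

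\paragraph{Other dependence measures.} The proof of Lemma~\ref{lem:invariance} uses that each
integrand depends on $Q$ through one linear statistic. It does not cover nonlinear functions
of integral divergences, such as squared $p$-norms with $p<2$. Nor does it cover matrix
entropies, or transport costs applied after smoothing. We do not know
whether~\eqref{eq:main} holds for every convex $h$.

\paragraph{The generalization error itself.} The algorithms of Corollary~\ref{cor:MI} leak
very little information through $K$, but their Wasserstein dependence on the data need not be
as small. They therefore do not show that Corollary~\ref{cor:upper} is optimal as an
inequality between the generalization error and $\W_2$. Our results show that any further
improvement has to come from outside the two families studied here.

\appendix
\section{Omitted proofs}

\subsection{The proof of Lemma~\ref{lem:hidden}}\label{app:hidden}
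\paragraph{A criterion for membership in $\B$.} Suppose that $f:\R^d\to[-1,1]$ has an entire
extension with $|f(\zeta)|\le\mathrm{poly}(|\zeta|)\,e^{|\zeta|}$ on $\mathbb C^d$. Its
restriction to any real line, parametrized at unit speed, has exponential type at most one.
By Bernstein's inequality \citep[Chapter~11]{Boa54}, all derivatives of such a restriction are
bounded by one. The norm of a symmetric multilinear form on a Euclidean space is attained on
the diagonal \citep{Ban38}, so the mixed derivatives obey the same bound. Hence $f\in\B$. In
particular, $w\mapsto\cos|w|$ belongs to $\B$.

\paragraph{The construction.} Put
\[
 k=\lceil40\log d\rceil,\qquad\lambda^2=\frac d8\log\frac k2,\qquad R=\frac{\pi k}2 .
\]
Let $T(z)=\sum g_{i_1\dots i_k}z_{i_1}\cdots z_{i_k}$ with independent standard Gaussian
coefficients, so that $\E[T(z)T(z')]=\ip{z}{z'}^k$. Let $\|T\|$ be the maximum of $|T|$ on the
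unit sphere, and define
\[
 f(w)=\frac{T(w)}{\|T\|}\left(\frac{\sin(|w|/k)}{|w|}\right)^{k},\qquad
 L_\pm(y)=\exp\Bigl(\pm\lambda T(y/R)-\frac{\lambda^2}2\Bigr)\quad\text{for }|y|=R.
\]
By homogeneity, $|f|\le1$. The function $\sin(r/k)/r$ is an entire function of $r^2$ bounded
by $e^{|r|/k}$, so the criterion gives $f\in\B$. For $|y|=R$ we have $f(y)=T(y/R)/\|T\|$.
Property (i) is immediate.

For $y,y'$ on the sphere of radius $R$, write $q=\ip{y}{y'}/R^2$. When $|q|\le1/2$ we have
$e^{\lambda^2|q|^k}-1\le d^{-25}$, because $2^{-k}\le d^{-27}$. For all $|q|<1$,
\[
 \log\frac1{1-q^2}\ge\sum_{1\le j\le k/2}\frac{q^{2j}}j\ge|q|^k\log\frac k2,
 \qquad\text{and so}\qquad e^{\lambda^2|q|^k}\le(1-q^2)^{-d/8}.
\]
Choose a continuous function $\kappa$ on $[-1,1]$ with $0\le\kappa(q)\le e^{\lambda^2|q|^k}$,
equal to the upper bound for $|q|\ge1/2$ and to zero for $|q|\le1/3$. If $y'$ is uniform on
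the sphere, the density of $q$ is at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. Therefore
\[
 \E[\kappa(q)]\le2\sqrt d\,(8/9)^{3d/8-3/2}\le\tfrac12e^{-d/25}.
\]
We obtain $U$ by rounding the uniform distribution to a finite net of the sphere. Since
$\kappa$ is uniformly continuous, a sufficiently fine net gives
\begin{equation}\label{eq:kernel}
 \sum_{y'}U(y')\,a(y')\bigl(e^{\lambda^2|q|^k}-1\bigr)\le d^{-25}\ip{U}{a}+e^{-d/25}
\end{equation}
for every $y$ on the sphere and every $a:\Y\to[0,1]$.

\paragraph{Property (iii).} We have $\E[L_\pm(y)L_\pm(y')]=e^{\lambda^2q^k}$. By
\eqref{eq:kernel}, the variance of $\ip{L_\pm U}{a}$ is at most
$d^{-25}\ip{U}{a}^2+e^{-d/25}$, so
\[
 \E\bigl|\ip{L_\pm U}{a}-\ip{U}{a}\bigr|\le d^{-12}\ip{U}{a}+e^{-d/50}.
\]
This settles the case $V=1$. Weighting the probability measure by $V=L_\varepsilon(y)$, for a
sign $\varepsilon$, shifts the Gaussian coefficients: it replaces $T$ by
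$T+\varepsilon\lambda\ip{y/R}{\cdot}^k$. This multiplies $L_\pm(y')$ by
$e^{\pm\varepsilon\lambda^2q^k}$. By (i) and~\eqref{eq:kernel}, the resulting change in
$\ip{L_\pm U}{a}$ has expected absolute value at most $d^{-25}\ip{U}{a}+e^{-d/25}$. Adding the
two errors proves (iii).

\paragraph{Property (ii).} On each great circle, $T$ is a trigonometric polynomial of degree
at most $k$. It is therefore $k\|T\|$-Lipschitz in the geodesic distance, and $\|T\|$ is at
most twice the maximum of $|T|$ over a $1/(2k)$-net. There is such a net with at most
$(Ck)^d$ points. A union bound gives $\|T\|\le C_1\lambda$ with probability at least
$1-1/(2d)$, for a universal constant $C_1$.

After weighting by $L_\pm(y)$, the shift described above gives $\|T\|\le(C_1+1)\lambda$ with
at least the same probability. It also gives $\pm T(y/R)\sim\mathcal N(\lambda,1)$, which
exceeds $\lambda/2$ with probability at least $1-1/(2d)$. Thus (ii) holds with
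$c_0=1/(2C_1+2)$.\qed

\subsection{The proof of Lemma~\ref{lem:invariance}}\label{app:invariance}
\paragraph{Reduction to a bounded statistic.} Suppose first that $h(Q)=\varphi(\ip{Q}{g})$.
Let $\varphi''$ be the second-derivative measure of $\varphi$ on $(\min g,\max g)$. Taylor's
formula around the mean of $g$ under $\Pi/|\Pi|$ gives
\[
 I_h(\Pi)=\int\min\bigl\{\ip{\Pi}{(g-s)_+},\ip{\Pi}{(s-g)_+}\bigr\}\,\varphi''(\dd s).
\]
By Tonelli's theorem, the inequality of the lemma is preserved by integration over $s$ and
then over $\omega$. It is therefore enough to prove it with $I_h$ replaced by
\[
 I(\Pi)=\min\{\ip{\Pi}{a},\ip{\Pi}{b}\},
\]
where $a,b\ge0$ have disjoint supports. By symmetry we may assume that $I(U)=\ip{U}{a}$.

For a deterministic measure $\nu$, let $A_\nu=\ip{\Pi}{a}$ and $B_\nu=\ip{\Pi}{b}$, where
$\Pi$ is a Poisson sample of intensity $t\nu$. These two variables are independent. For $y$
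with $a(y)>0$, define
\[
 F_y(\nu)=\E\min\Bigl\{1,\frac{B_\nu}{a(y)+A_\nu}\Bigr\}\in[0,1].
\]
Write $I(\Pi)=\sum_y\Pi(y)a(y)\min\{1,\ip{\Pi}{b}/\ip{\Pi}{a}\}$, and apply the Poisson
identity $\E[\Pi(y)\Psi(\Pi)]=t\nu(y)\E[\Psi(\Pi+\delta_y)]$. For a sample of intensity $tLU$
this gives
\[
 \frac1t\,\E[I(\Pi)]=\sum_{y:\,a(y)>0}U(y)\,a(y)\,\E\bigl[L(y)F_y(LU)\bigr].
\]
The same formula with $L=1$ gives $J(t)$. As $\E[L(y)]=1$, it remains to show that for each
such $y$,
\begin{equation}\label{eq:F}
 \E\Bigl[L(y)\,\bigl|F_y(LU)-F_y(U)\bigr|\Bigr]\le\frac8d .
\end{equation}
From now on we work under the probability measure weighted by $L(y)$. We set $\nu=LU$ and
$\tau=e^{-d/80}$.

\paragraph{All level sets keep their mass.} By Lemma~\ref{lem:hidden}(iii) and Markov's
inequality, any fixed set $E\subseteq\Y$ satisfies
\begin{equation}\label{eq:oneset}
 |\nu(E)-U(E)|\le U(E)/d+\tau
\end{equation}
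with probability at least $1-d^{-9}$. For $L=(L_++L_-)/2$ we also use the triangle
inequality here.

The sets $\{a>s\}$ with $s\ge0$ form a finite chain. Group them according to which of the
intervals $[0,\tau]$ and $(\tau(1+1/d)^i,\tau(1+1/d)^{i+1}]$, $i\ge0$, contains their
$U$-measure. Keep the smallest and the largest set of each group, and do the same for $b$.
Only $O(d^2)$ sets are kept, so they all satisfy~\eqref{eq:oneset} with probability at least
$1-1/d$. On this event, every level set $E$ of $a$ or $b$ lies between two kept sets of its
group, and so $|\nu(E)-U(E)|\le3U(E)/d+3\tau$. With $\theta=1-3/d$, it follows that
\begin{equation}\label{eq:levels}
 \theta\nu(E)\le U(E)+3\tau\qquad\text{and}\qquad\theta U(E)\le\nu(E)+3\tau .
\end{equation}

\paragraph{A coupling.} Suppose that two deterministic measures satisfy
$\theta\nu_1(a>s)\le\nu_2(a>s)+3\tau$ for all $s\ge0$. We claim that there are a coupling and
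a random $r\in[0,1]$ with
\[
 A_{\nu_2}\ge(1-r)A_{\nu_1}\qquad\text{and}\qquad\E[r]\le3/d+3t\tau .
\]
First retain each point of the sample of intensity $t\nu_1$ with probability $\theta$. This
produces $A_{\theta\nu_1}$, and the expected fraction of $A_{\nu_1}$ that is lost is at most
$3/d$. Next, let $N$ be a unit-rate Poisson counting process. By the layer-cake formula we
may realize
\[
 A_{\theta\nu_1}=\int_0^\infty N\bigl(t\theta\nu_1(a>s)\bigr)\,\dd s,\qquad
 A_{\nu_2}=\int_0^\infty\Bigl(N\bigl(3t\tau+t\nu_2(a>s)\bigr)-N(3t\tau)\Bigr)\dd s .
\]
Then $A_{\nu_2}\ge A_{\theta\nu_1}$ unless $N(3t\tau)>0$, which has probability at most
$3t\tau$. Glue the two couplings along $A_{\theta\nu_1}$. Taking $r=1$ when $N(3t\tau)>0$, and
$r$ equal to the lost fraction otherwise, proves the claim. The same claim holds for $b$.

Now fix $\nu$ satisfying~\eqref{eq:levels}, and let $(\nu_1,\nu_2)$ be either ordering of
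$(\nu,U)$. Two independent couplings give $A_{\nu_1}\ge(1-r)A_{\nu_2}$ and
$B_{\nu_2}\ge(1-r')B_{\nu_1}$. Then
\[
 \frac{B_{\nu_2}}{a(y)+A_{\nu_2}}\ge(1-r)(1-r')\,\frac{B_{\nu_1}}{a(y)+A_{\nu_1}},
\]
and hence $F_y(\nu_2)\ge F_y(\nu_1)-\E[r+r']$. Since $t\tau\le e^{-d/400}$, we conclude that
$|F_y(\nu)-F_y(U)|\le7/d$. The event that~\eqref{eq:levels} fails contributes at most $1/d$,
which proves~\eqref{eq:F}.\qed

\subsection{The proof of Theorem~\ref{thm:W2}}\label{app:W2}
We work with $h=\frac12\W_2^2(\cdot,\rho)$, the transport cost for
$\cost(x,y)=|x-y|^2/2$. Its modulus $\alpha$ is half of the one in the statement.

\paragraph{Part (a).} By continuity, it is enough to consider $Q,Q'$ supported on a finite
set $\Y\subset\Ww$. For $G,v:\Y\to\R$ and $\eta>0$, let
\[
 \phi_s(x)=\frac1\eta\log\sum_{y\in\Y}
 \exp\Bigl(\eta\bigl(\ip{x}{y}-|y|^2/2+G(y)+sv(y)\bigr)\Bigr).
\]
Let $Y,Y'$ be independent, with probabilities proportional to the summands. Then
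$\nabla\phi_s(x)=\E[Y]\in\Ww$, and
\[
 \partial_s^2\phi_s(x)=\frac\eta2\,\E\bigl[(v(Y)-v(Y'))^2\bigr]
 \le\Lip(v)^2\,\frac\eta2\,\E\bigl[|Y-Y'|^2\bigr]=\Lip(v)^2\,\Delta\phi_s(x).
\]
With $\mathbf n$ the outer unit normal, the divergence theorem and the convexity of $\Ww$ give
\[
 \int_\Ww(\Delta\phi_s-d)\,\dd x=\int_{\partial\Ww}\ip{\nabla\phi_s(x)-x}{\mathbf n(x)}\le0 .
\]
So $s\mapsto\int\phi_s\,\dd\rho-\frac d2\Lip(v)^2s^2$ is concave. Letting $\eta\to\infty$, the
same is true of $s\mapsto\Phi(G+sv)-\frac d2\Lip(v)^2s^2$, where
$\Phi(G)=\int\max_y\{G(y)-\cost(x,y)\}\,\dd\rho(x)$. In particular,
\[
 t\,\Phi\bigl(G+(1-t)v\bigr)+(1-t)\Phi(G-tv)\le\Phi(G)+\frac d2\,t(1-t)\Lip(v)^2 .
\]
Kantorovich duality states that $h(Q)=\sup_G\{\ip{Q}{G}-\Phi(G)\}$. Test $h(Q)$ with
$G+(1-t)v$ and $h(Q')$ with $G-tv$, and then optimize over $G$. This shows that the left-hand
side of~\eqref{eq:sc} is at least
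\[
 t(1-t)\sup_v\Bigl\{\ip{Q-Q'}{v}-\frac d2\Lip(v)^2\Bigr\}=\frac{t(1-t)}{2d}\,\W_1(Q,Q')^2 .
\]
Hence $\alpha\ge1/d$.

\paragraph{Part (b).} Translate so that the origin is interior to $\Ww$, and fix
$\theta\in(0,1)$. Choose $\delta>0$ so that the $2\delta\sqrt d$-neighborhood of $\theta\Ww$
lies in $\Ww$. Let $\xi$ be uniform on $[0,2)^d$ and $\Y=\Ww\cap\delta(\mathbb Z^d+\xi)$. Call
the point $\delta(z+\xi)$ even or odd according to the parity of $\sum_iz_i$. The function $f$
equal to $\delta$ on odd points and to $0$ on even points is $1$-Lipschitz on $\Y$.

Apply Lemma~\ref{lem:response} with $G(y)=(1-1/\theta)|y|^2/2$, so that $Y_s(x)$ maximizes
$sf(y)-|y-\theta x|^2/(2\theta)$. For fixed $x\in\Ww$, the point $Y_0(x)$ is the lattice point
nearest to $\theta x$. It is even with probability $1/2$, independently of the residual
$r=\theta x-Y_0(x)$, which is uniform on $[-\delta/2,\delta/2]^d$. Moving to the nearer
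neighbor in coordinate $i$ increases the squared distance to $\theta x$ by
$\delta^2-2\delta|r_i|$. So if $Y_0(x)$ is even and some $|r_i|$ exceeds $\delta/2-\theta s$,
then $Y_s(x)$ is odd. Averaging the conclusion of the lemma over $\xi$ gives, for small $s>0$,
\[
 \alpha\cdot\frac\delta2\Bigl(1-(1-2\theta s/\delta)^d\Bigr)\le s .
\]
Letting $s\downarrow0$ and then $\theta\uparrow1$ yields $\alpha\le1/d$.

\paragraph{Part (c).} We use a random polytope whose support function is within $O(1/d)$ of a
constant in a constant fraction of directions, in the spirit of the lower bound of
\citet{Naz03} on Gaussian perimeter. Let $p(t)$ be the normalized measure of the cap
$\{y_1>t\}$ of the unit sphere. Let $\Y$ consist of the sphere of radius $1/2$, together with
a uniform Poisson process on the unit sphere that has $1/p(1/2)$ points in expectation. Take
$f(w)=-\cos|w|$, which is larger on the outer sphere than on the inner one by more than $1/3$.
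With $G(y)=|y|^2/2$, the point $Y_s(x)$ maximizes $\ip{x}{y}+sf(y)$.

Set $\varepsilon=6/d$ and $s=3\varepsilon$. The density of $y_1$ is proportional to
$(1-t^2)^{(d-3)/2}$, whose logarithmic derivative is at most $-(d-3)/3$ for $t\ge1/3$. Hence
$p(1/2-\varepsilon)\ge e\,p(1/2)$. For fixed $x\ne0$, let $M$ be the maximum of
$\ip{x}{y}/|x|$ over the Poisson points. Then
\[
 \mathbb P\bigl[1/2-\varepsilon<M<1/2\bigr]\ge e^{-1}-e^{-e}>1/4 .
\]
On this event $Y_0(x)$ lies on the inner sphere. Since $|x|\le1$, the point $Y_s(x)$ lies on
the outer one. For $x=0$ we choose $Y_0(0)$ on the inner sphere, and the same switch occurs
whenever the Poisson process is nonempty, which also has probability more than $1/4$.
Averaging the conclusion of Lemma~\ref{lem:response} over the process gives
$\alpha/12\le s$, that is, $\alpha\le216/d$.\qed

\end{document}
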